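\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\fa}{f_{\mathrm{avg}}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gr}{\mathrm{G}}
\newcommand{\SR}{\mathrm{SR}}

\title{Adaptive Sequence Submodularity Beyond the Maximum In-Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive sequence submodular maximization, a policy selects $k$ vertices of a directed graph one at a time, observes their states, and earns a submodular reward from the edges that point forward in its sequence. The best known approximation ratio is $\gamma/(2\din+\gamma)$, where $\din$ is the maximum in-degree and $\gamma$ is the weak adaptive submodularity parameter. Under the same assumptions we obtain
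\[
\frac{(1-5\eps)\,\gamma}{2\kappa+23\sqrt{\din}/\eps}\qquad\text{for every }\eps\in(0,1/5),
\]
where $\kappa k$ is the largest number of edges that a feasible sequence induces. The density $\kappa$ is at most the smaller of the maximum in-degree and out-degree, and it is at most $4$ on planar graphs. On sparse graphs the loss therefore drops from $\din$ to $\sqrt{\din}$. We also prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the square root, the linear dependence on $\gamma$ and the leading constant $2$ are all asymptotically optimal.
\end{abstract}

\section{Introduction}

Many decision problems involve both order and feedback. A tutoring system is a convenient example. A lesson is worth more when its prerequisites came earlier, and the student's performance on one lesson tells us something about the lessons we have yet to assign.

\citet{TSK17} modeled order by a directed graph on the items. A sequence induces the edges whose endpoints it lists in the right order, and its value is a submodular function of those edges. They gave an algorithm for acyclic graphs. For general graphs, \citet{MFKK18} obtained the ratio $(1-e^{-(1-1/k)})/(2\min\{\din,\dout\}+1)$, where $k$ is the length of the sequence and $\din,\dout$ are the maximum in-degree and out-degree. \citet{MKFKK19} added feedback to the model. Their main theorem states that a greedy policy achieves $\gamma/(2\din+\gamma)$, where $\gamma\in(0,1]$ measures how close the objective is to being adaptive submodular. To our knowledge, this is still the best guarantee for the adaptive problem.

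That guarantee is determined by the single worst vertex. One advanced lesson with many prerequisites makes it weak, however sparse the rest of the curriculum is. Without feedback, one can switch to the out-degree by building the sequence from its end. An adaptive policy cannot do this, because it has to commit to an item before it sees the item's state.

We show that the in-degree can nevertheless be replaced by the density of the graph, at an additive cost of order $\sqrt{\din}$ in the denominator. We also show that this cost cannot be avoided.

\paragraph{Other Related Work}
Adaptive submodularity is due to \citet{GK11}, and weak submodularity to \citet{DK11}. \citet{Shi23} study a robust, non-adaptive version of the sequence problem, with guarantees that again depend on maximum degrees. We borrow several ideas. The charging argument for the greedy policy follows \citet{MFKK18,MKFKK19}. Exposing a sampling coin only when the greedy rule reaches the corresponding element comes from the analysis of Sample Greedy by \citet{FHK17}. Hiding the location of a reward by secret sharing was used by \citet{GK11} to prove hardness for objectives that are \emph{not} adaptive submodular. Our hard instances use that idea while satisfying all the assumptions of the model.

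\paragraph{Our Contributions}
After describing the model in Section~\ref{sec:model}, we present the following results in Section~\ref{sec:theory}.
\begin{itemize}
\item We give a policy with ratio $\Omega(\gamma/(\kappa+\sqrt{\din}))$, where $\kappa\le\min\{\din,\dout\}$ is the density defined in \eqref{eq:kappa}. The coefficient of $\kappa$ can be brought arbitrarily close to $2$ (Theorem~\ref{thm:main}). The policy uses the same oracle as the greedy policy, and the same $O(k|E|)$ number of calls.
\item We prove matching hardness (Theorem~\ref{thm:hard}). On graphs with $\dout\le b$ and $\din\le d$, where $b\le d$, the best polynomial-time ratio is $\Theta(\gamma/(b+\sqrt d))$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It is $(1+o(1))\gamma/(2b)$ when $b/\sqrt d\to\infty$ (Corollary~\ref{cor:tight}).
\end{itemize}

\section{Adaptive Sequence Submodularity}\label{sec:model}

We use the model of \citet{MKFKK19}. Let $G=(V,E)$ be a finite directed graph with $E\neq\varnothing$. Self-loops are allowed and count towards the degrees, and there are no parallel edges. We call $u$ the tail and $v$ the head of the edge $(u,v)$. A sequence $\sigma$ of distinct vertices is \textbf{feasible} if $|\sigma|\le k$. It induces the edges
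\[
E(\sigma)=\{(\sigma_i,\sigma_j)\in E : i\le j\}.
\]

A random \textbf{realization} $\Phi$ gives each vertex a state from a finite set. The states may be arbitrarily correlated. The state of an edge is a function of the states of its endpoints, and $\Phi^E$ denotes the vector of edge states. The value of $\sigma$ is $f(\sigma,\Phi)=h(E(\sigma),\Phi^E)$ for a non-negative function $h$.

A \textbf{partial realization} $\psi$ lists the states of a set $\dom(\psi)$ of edges. We only consider those that have positive probability, and we write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. For $A\subseteq E$, let
\[
\Delta(A\mid\psi)=\bE\big[h(\dom(\psi)\cup A,\Phi^E)-h(\dom(\psi),\Phi^E)\;\big|\;\Phi^E\text{ agrees with }\psi\big].
\]
Policies have oracle access to the single-edge marginals $\Delta(e\mid\psi)$.

\begin{definition}[\citealp{MKFKK19}]\label{def:weak}
The function $f$ is \textbf{adaptive monotone} if $\Delta(e\mid\psi)\ge0$ for all $e$ and $\psi$. It is \textbf{weakly adaptive sequence submodular} with parameter $\gamma\in(0,1]$ if $\Delta(A\mid\psi')\le\frac1\gamma\sum_{e\in A}\Delta(e\mid\psi)$ for all $A\subseteq E$ and all $\psi\subseteq\psi'$.
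\end{definition}

Adding the edges of $A$ one at a time shows that the second condition is equivalent to its special case
\begin{equation}\label{eq:dr}
\gamma\,\Delta(e\mid\psi')\le\Delta(e\mid\psi)\qquad\text{for all }e\in E\text{ and }\psi\subseteq\psi'.
\end{equation}

A \textbf{policy} $\pi$ builds a feasible sequence by appending one vertex at a time, and $\fa(\pi)$ is its expected value. We write $\pi^*$ for the best policy whose decisions are based on the states of the edges induced so far. If every vertex has a self-loop that shows its state, as in the recommendation examples of \citet{MKFKK19}, then every policy is of this kind.\footnote{The earlier theorem also needs a convention of this kind, because Definition~\ref{def:weak} says nothing about information that is not obtained from edges. Take many isolated self-loops with independent $\mathrm{Bernoulli}(p)$ values, an additive $h$, and one edgeless vertex whose state lists all the values. Then $\din=\gamma=1$ and the greedy policy earns at most $pk$, while reading the extra vertex earns nearly $k-1$. Our hardness result holds even against policies that read all the states of the vertices they select.}

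Our guarantee is stated in terms of the \textbf{density}
\begin{equation}\label{eq:kappa}
\kappa=\frac1k\,\max_{|\sigma|\le k}|E(\sigma)|.
\end{equation}
Counting edges by their heads or by their tails gives $\kappa\le\min\{\din,\dout,k\}$. A sequence induces at most one edge between any two vertices. Hence $\kappa$ exceeds the arboricity of the underlying simple graph by at most one, and $\kappa\le4$ on planar graphs.

\section{Scout-and-Reserve Policy and Theoretical Results}\label{sec:theory}

Our policy mixes two components. In both, ties are broken by a fixed order. The first component, Algorithm~\ref{alg:greedy}, is the greedy policy of \citet{MKFKK19} with two minor changes. It conditions only on the edges it has chosen, and it uses the last unit of the budget, as in \citet{Shi23}.

\begin{algorithm}[ht]
\caption{Greedy Policy $\pi_{\Gr}$}\label{alg:greedy}
\begin{algorithmic}[1]
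\STATE $\sigma\gets()$, $\psi\gets\varnothing$
\WHILE{some edge $(u,v)$ has $v\notin\sigma$ and $|\sigma\cup\{u,v\}|\le k$}
\STATE Let $e=(u,v)$ maximize $\Delta(e\mid\psi)$ among these edges
\STATE Append $u$ and then $v$ to $\sigma$, skipping a vertex that is already present
\STATE Add $e$ and its observed state to $\psi$
\ENDWHILE
\STATE \textbf{Return} $\sigma$
\end{algorithmic}
\end{algorithm}

When this policy appends a vertex $v$, it gives up every edge into $v$ whose tail is still missing. This is the source of the factor $\din$. It would be better to postpone $v$ until we know which tails matter, but a postponed vertex provides no feedback.

The second component, Algorithm~\ref{alg:sr}, resolves the conflict at random. Most of the heads found by the greedy rule are \emph{scouts}, which are appended at once. A small fraction are \emph{reserves}, which wait until the end. When scouting is over, we rank the possible tails by their total weight towards the waiting heads and cut the ranking into blocks. We then insert one random block in front of those heads.

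Write $d=\din$. For $\eps\in(0,1/5)$ and $k\ge2/\eps$, the parameters are
\begin{gather*}
\ell=\Big\lfloor\frac{(1-\eps)k}{2}\Big\rfloor,\qquad t=k-2\ell,\qquad \eta=\frac{\eps(1-\eps)}2,\qquad \beta=1-\eta,\\
m=\Big\lceil\frac{\sqrt d}{\eta}\Big\rceil,\qquad q_i=\Big\lceil\sqrt{d\beta^i}\,\Big\rceil,\qquad J=\{(i,j):0\le i<m,\ 1\le j\le q_i\}.
\end{gather*}

\begin{algorithm}[ht]
\caption{Scout-and-Reserve Policy $\pi_{\SR}$}\label{alg:sr}
\begin{algorithmic}[1]
\STATE Independently put each vertex in $T$ (tails), $S$ (scouts) or $R$ (reserves), with probabilities $\frac12$, $\frac{1-\eps}2$ and $\frac\eps2$
\STATE $\sigma\gets()$, $\psi\gets\varnothing$; all vertices are unmarked
\FOR{$s=1,\dots,\ell$}
\STATE $\mathcal E\gets\{(u,v)\in E: u\in T,\ v\notin T,\ v\text{ is unmarked}\}$; \textbf{break} if $\mathcal E=\varnothing$
\STATE Let $e_s=(u_s,v_s)$ maximize $\Delta(e\mid\psi)$ over $\mathcal E$; set $x_s\gets\Delta(e_s\mid\psi)$; mark $v_s$
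\IF{$v_s\in S$}
\STATE Append $u_s$ (if absent) and then $v_s$ to $\sigma$; add $e_s$ and its observed state to $\psi$
\ENDIF
\ENDFOR
\STATE For each $u\in T$, let $c(u)$ be the sum of $x_s$ over all $s$ with $v_s\in R$ and $(u,v_s)\in E$
\STATE Sort $T$ by non-increasing $c(u)$ and cut it into consecutive blocks $B_1,B_2,\dots$ of size $t$ (the blocks become short or empty when $T$ runs out)
\STATE Draw $(i,j)\in J$ uniformly and append the vertices of $B_j$ that are not in $\sigma$
\STATE Append all marked vertices of $R$
\STATE \textbf{Return} $\sigma$
\end{algorithmic}
\end{algorithm}

Our final policy $\pi_\eps$ runs $\pi_{\Gr}$ if $k<2/\eps$. Otherwise it runs $\pi_{\Gr}$ with probability $\eps$ and $\pi_{\SR}$ with probability $1-\eps$. It makes $O(k|E|)$ oracle calls and needs to know neither $\gamma$ nor $\kappa$.

\begin{theorem}\label{thm:main}
Let $f$ be adaptive monotone and weakly adaptive sequence submodular with parameter $\gamma$. For every graph, every $k\ge1$ and every $\eps\in(0,1/5)$,
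\[
\fa(\pi_\eps)\ \ge\ \frac{(1-5\eps)\,\gamma}{2\kappa+23\sqrt{\din}/\eps}\cdot\fa(\pi^*).
\]
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The square root has a simple explanation. The weights $c(u)$ add up to at most $d\sum_s x_s$, so tails outside the first $q$ blocks cost a factor of order $d/q$. Using only one of the first $q$ blocks costs a factor of order $q$. The two costs add, and they balance at $q=\sqrt d$.

The main difficulty is that one random partition handles only a small fraction of the optimal edges. We cannot simply restrict $\pi^*$ to this fraction, since its choices depend on the states of the other edges. Instead, the analysis runs many independent copies of the policy on the same realization and charges each optimal edge to one copy. This loses $\gamma$ only once and keeps the coefficient of $\kappa$ close to $2$.

\paragraph{Comparison with the Previous Guarantee}
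The table shows what Theorem~\ref{thm:main} gives as $\din\to\infty$. The last row uses $\eps=\din^{-1/4}$, and the others use $\eps=1/10$. The third row uses $\kappa\le\min\{k,|E|/k\}\le\sqrt{|E|}$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Graphs & \citet{MKFKK19} & Theorem~\ref{thm:main}\\
\hline
All & $\gamma/(2\din+\gamma)$ & $\Omega\big(\gamma/(\kappa+\sqrt{\din})\big)$\\
Planar, or bounded $\dout$ or arboricity & $\Omega(\gamma/\din)$ & $\Omega(\gamma/\sqrt{\din})$\\
All, in terms of $|E|$ & $\Omega(\gamma/|E|)$ & $\Omega(\gamma/\sqrt{|E|})$\\
$\kappa\le\alpha\din$ for a fixed $\alpha\in(0,1]$ & $(1-o(1))\gamma/(2\din)$ & $(1-o(1))\gamma/(2\alpha\din)$\\
\hline
\end{tabular}
\end{center}
We have not optimized the constant $23$, and for small $\din$ the earlier bound is the larger one. Algorithm~\ref{alg:greedy} retains that bound (Corollary~\ref{cor:greedy}), so it can be run on its own in that case.

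\paragraph{Tightness of Theoretical Results}
\citet{MKFKK19} ruled out a ratio of $|V|^{-1/(\log\log|V|)^{c}}$, for some constant $c$, under the exponential time hypothesis. This shows that some dependence on the graph is needed, but does not determine it. The next theorem, proved in Appendix~\ref{app:hard}, shows that both terms in Theorem~\ref{thm:main} are necessary.

\begin{theorem}\label{thm:hard}
Fix a rational $\gamma\in(0,1]$ and positive integers $b$ and $d$. Consider adaptive monotone, weakly adaptive sequence submodular functions with parameter $\gamma$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy achieves
\begin{enumerate}
\item[(i)] a constant ratio larger than $\gamma/(2b-1+\gamma)$ on graphs with $\din\le b$ and $\dout\le b$, or
\item[(ii)] the ratio $6\gamma/\sqrt d$ on planar graphs with $\din\le d$ and $\dout\le1$.
\end{enumerate}
\end{theorem}

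Part (i) shows that a guarantee in terms of $\din$ and $\gamma$ alone can lower the earlier denominator $2\din+\gamma$ by at most one. Any larger improvement has to use a second parameter of the instance. Part (ii) shows that the out-degree guarantee of \citet{MFKK18} has no adaptive analogue, even for $\gamma=1$.

\begin{corollary}\label{cor:tight}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, let $\gamma\in(0,1]$ be rational, and let $1\le b\le d$ be integers. The best polynomial-time ratio on graphs with $\dout\le b$ and $\din\le d$ is $\Theta(\gamma/(b+\sqrt d))$, with absolute implied constants. It is $(1+o(1))\gamma/(2b)$ as $b/\sqrt d\to\infty$.
\end{corollary}
\begin{proof}
We have $\kappa\le b$. Apply Theorem~\ref{thm:main} with $\eps=1/10$ for the first claim and with $\eps=(\sqrt d/b)^{1/2}$ for the second. Conversely, Theorem~\ref{thm:hard} bounds the ratio by $\gamma/(2b-1)$, and by $\min\{\gamma/b,\,6\gamma/\sqrt d\}\le7\gamma/(b+\sqrt d)$.
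\end{proof}

\section{Conclusion}

Postponing a small random fraction of the greedy choices lets an adaptive policy pay for the density of the graph and for only the square root of its in-degree. Both costs are necessary for efficient policies. Two questions remain open. Our hard instances have correlated states, and we do not know whether the square root is needed for independent states. Our results also concern graphs only, and it would be interesting to find their counterpart for the hypergraph model of \citet{MKFKK19}.

\begin{thebibliography}{9}

\bibitem[Das and Kempe(2011)]{DK11}
A.~Das and D.~Kempe.
Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection.
In \emph{ICML}, 2011.

\bibitem[Dinur and Steurer(2014)]{DS14}
I.~Dinur and D.~Steurer.
Analytical approach to parallel repetition.
In \emph{STOC}, 2014. arXiv:1305.1979.

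\bibitem[Feldman et~al.(2017)]{FHK17}
M.~Feldman, C.~Harshaw, and A.~Karbasi.
Greed is good: Near-optimal submodular maximization via greedy optimization.
In \emph{COLT}, 2017. arXiv:1704.01652.

\bibitem[Golovin and Krause(2011)]{GK11}
D.~Golovin and A.~Krause.
Adaptive submodularity: Theory and applications in active learning and stochastic optimization.
\emph{Journal of Artificial Intelligence Research}, 42:427--486, 2011. arXiv:1003.3967.

\bibitem[Mitrovic et~al.(2018)]{MFKK18}
M.~Mitrovic, M.~Feldman, A.~Krause, and A.~Karbasi.
Submodularity on hypergraphs: From sets to sequences.
In \emph{AISTATS}, 2018. arXiv:1802.09110.

\bibitem[Mitrovic et~al.(2019)]{MKFKK19}
M.~Mitrovic, E.~Kazemi, M.~Feldman, A.~Krause, and A.~Karbasi.
Adaptive sequence submodularity.
In \emph{NeurIPS}, 2019. arXiv:1902.05981.

\bibitem[Shi et~al.(2023)]{Shi23}
Q.~Shi, B.~Fu, C.~Wang, J.~Chen, S.~Zhou, Y.~Feng, and C.~Chen.
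Robust sequence networked submodular maximization.
In \emph{AAAI}, 2023. arXiv:2212.13725.

\bibitem[Tschiatschek et~al.(2017)]{TSK17}
S.~Tschiatschek, A.~Singla, and A.~Krause.
Selecting sequences of items via submodular maximization.
In \emph{AAAI}, 2017.

\end{thebibliography}

\appendix

\section{Table of Notations}

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|p{4.4in}|}
\hline
$k,\ d,\ \kappa$ & The budget, the maximum in-degree, and the density \eqref{eq:kappa}.\\ \hline
$E^*$ & The random set of edges induced by $\pi^*$.\\ \hline
$g(\cdot)$ & The gain: expected value minus $h_0=\bE[h(\varnothing,\Phi^E)]$.\\ \hline
$w(e)$ & The smallest marginal of $e$ over the histories of a family of procedures.\\ \hline
$T,\ S,\ R$ & The tails, scouts and reserves of Algorithm~\ref{alg:sr}.\\ \hline
$\ell,\ t$ & The number of scouting iterations and the block size.\\ \hline
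$X,\ Y$ & The sum of all $x_s$, and the sum of those with $v_s\in R$.\\ \hline
$m,\ q_i$ & The number of copies in the analysis, and the number of blocks used by copy $i$.\\ \hline
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

We first derive a general upper bound on the optimal value. We then analyze the greedy component and prove Theorem~\ref{thm:main}. We may take $\pi^*$ to be deterministic, so that $E^*$ is a function of $\Phi$.

\subsection{Probing Procedures}

\paragraph{Notation}
A \emph{procedure} probes finitely many edges, one at a time, and sees the state of each probed edge. Its choices may depend on what it has seen and on coins that are independent of $\Phi$. It has no budget or ordering constraints, and it may repeat an edge. Its \emph{histories} are the partial realizations $\varnothing=\psi_0\subseteq\psi_1\subseteq\cdots$ that it holds after each probe. If a procedure $P$ probes the set $A$, its \emph{gain} is $g(P)=\bE[h(A,\Phi^E)]-h_0$, where $h_0=\bE[h(\varnothing,\Phi^E)]\ge0$.

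For a policy we put $g(\pi)=\fa(\pi)-h_0$. The policy $\pi^*$ becomes a procedure with the same gain if we probe each edge at the moment it is induced.

\begin{lemma}\label{lem:chain}
If $P$ probes $e_1,e_2,\dots$, then $g(P)=\bE\big[\sum_s\Delta(e_s\mid\psi_{s-1})\big]$. In particular, gains are non-negative, and continuing a procedure with further probes does not decrease its gain.
\end{lemma}
\begin{proof}
Fix the coins. A possible transcript of the first $s-1$ probes occurs exactly when $\Phi^E$ agrees with its history $\psi_{s-1}$. The transcript determines whether there is another probe and, if so, the edge $e_s$. Given the transcript, the expected increase of $h$ at that probe is therefore $\Delta(e_s\mid\psi_{s-1})$. Now sum over $s$ and take expectations. The last sentence follows from adaptive monotonicity.
\end{proof}

Consider a family of procedures that are run separately on the same $\Phi$ and may share coins. The \emph{weight} $w(e)$ of an edge for this family is the minimum of $\Delta(e\mid\psi)$ over all histories $\psi$ that occur in these runs. It is a non-negative random variable, and it is zero if some member of the family probes $e$. We write $w(F)=\sum_{e\in F}w(e)$.

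\begin{lemma}\label{lem:cert}
For every family $P_1,\dots,P_n$ with weights $w$,
\[
\gamma\,g(\pi^*)\le\gamma\,g(P_1)+\sum_{j=2}^n g(P_j)+\bE[w(E^*)].
\]
\end{lemma}
\begin{proof}
Let $P$ run $P_1,\dots,P_n,\pi^*$ one after another, each acting only on its own observations. Moving $\pi^*$ to the front does not change the final set of edges. Hence $g(\pi^*)\le g(P)$ by Lemma~\ref{lem:chain}.

Now expand $g(P)$ by Lemma~\ref{lem:chain} in the original order. The probes of $P_1$ contribute $g(P_1)$. While $P_j$ is running, the history of $P$ extends the history of $P_j$. By \eqref{eq:dr} and Lemma~\ref{lem:chain}, the probes of $P_j$ contribute at most $g(P_j)/\gamma$. While $\pi^*$ is running, the history of $P$ extends every history of every $P_j$. By \eqref{eq:dr}, each $e\in E^*$ then has marginal at most $w(e)/\gamma$. Multiplying by $\gamma$ gives the claim.
\end{proof}

\subsection{The Greedy Component}

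Let $P_{\Gr}$ be the procedure that probes the edges chosen by Algorithm~\ref{alg:greedy}. Let $w_{\Gr}$ denote its weights, and let $X_{\Gr}$ be the sum of the marginals of the chosen edges. All these edges are induced by the output sequence, and $P_{\Gr}$ can be continued by probing the other induced edges. Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:greedygain}
\bE[X_{\Gr}]=g(P_{\Gr})\le g(\pi_{\Gr}).
\end{equation}

\begin{lemma}\label{lem:greedy}
Fix $\Phi$ and a feasible sequence $\sigma'$. For $v\in\sigma'$, let $\mu(v)$ be the largest weight $w_{\Gr}(e)$ of an edge $e\in E(\sigma')$ with head $v$, or $0$ if there is no such edge. Then $\sum_{v\in\sigma'}\mu(v)\le2X_{\Gr}$.
\end{lemma}
\begin{proof}
Call an iteration \emph{full} if it starts with $|\sigma|\le k-2$. In a full iteration, every edge whose head is outside $\sigma$ is eligible. Let $W$ be the set of vertices appended in full iterations, and let $X'$ be the sum of the marginals chosen in them. For $v\in W$, let $\lambda(v)$ be the marginal chosen in the iteration that appended $v$. Then $\sum_{v\in W}\lambda(v)\le2X'$.

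Let $v\in\sigma'$. If $v\in W$, the greedy rule gives $\mu(v)\le\lambda(v)$. If $v\notin W$, it gives $\mu(v)\le\lambda(v')$ for every $v'\in W$. It follows that any set of at most $|W|$ vertices of $\sigma'$ has total $\mu$-value at most $2X'$. This proves the lemma when $|\sigma'|\le|W|$.

If $|W|\le k-2$, the algorithm stopped because no edge has its head outside $W$. Then $\mu$ vanishes outside $W$, and the lemma follows again.

The remaining case is $|W|=k-1$ and $|\sigma'|=k$. Let $y$ be the first vertex of $\sigma'$ outside $W$. An edge of $E(\sigma')$ with head $y$ is a self-loop or has its tail in $W$, so it is eligible right after the full iterations. Hence $\mu(y)\le X_{\Gr}-X'$. The other $k-1$ vertices contribute at most $2X'$, and the total is at most $2X_{\Gr}$.
\end{proof}

This recovers the bound of \citet{MKFKK19} for Algorithm~\ref{alg:greedy}.

\begin{corollary}\label{cor:greedy}
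We have $\gamma\,g(\pi^*)\le(2\min\{d,k\}+\gamma)\,g(\pi_{\Gr})$. The same holds with $\fa$ in place of $g$.
\end{corollary}
\begin{proof}
At most $\min\{d,k\}$ edges of $E^*$ share a head, so $w_{\Gr}(E^*)\le2\min\{d,k\}X_{\Gr}$ by Lemma~\ref{lem:greedy}. Apply Lemma~\ref{lem:cert} to $P_{\Gr}$ alone and use \eqref{eq:greedygain}. The statement for $\fa$ follows because $h_0\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For the next three lemmas assume $k\ge2/\eps$. Then
\begin{equation}\label{eq:params}
\ell\ge\frac{(1-2\eps)k}{2}>0\qquad\text{and}\qquad t\ge\eps k.
\end{equation}

Let $P^0$ be the procedure that draws the partition $(T,S,R)$, runs the loop of Algorithm~\ref{alg:sr}, and probes the edges $e_s$ with $v_s\in S$. For $j\ge1$, let $P^j$ run $P^0$ and then probe all edges from $B_j$ to the marked vertices of $R$. Define
\[
a=g(P^0),\qquad X=\sum_s x_s,\qquad Y=\sum_{s:\,v_s\in R}x_s,
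\]
where $s$ ranges over the iterations that choose an edge.

\begin{lemma}\label{lem:scout}
Algorithm~\ref{alg:sr} returns a feasible sequence. Moreover,
\[
g(\pi_{\SR})\ge\frac1{|J|}\sum_{(i,j)\in J}g(P^j)\ge a,\qquad
\bE[X]=\frac{a}{1-\eps},\qquad \bE[Y]=\frac{\eps a}{1-\eps}.
\]
\end{lemma}
\begin{proof}
Each iteration accounts for at most two vertices of the output, counting a reserve that is appended at the end. The block accounts for at most $t$ more. So the length is at most $2\ell+t=k$. A vertex of $T$ is appended only when it is absent, and any other vertex is marked at most once. Thus no vertex is repeated.

Suppose block $B_j$ is drawn. Each marked scout $v_s$ comes after $u_s$, and each marked reserve comes after all of $B_j$. The output therefore induces every edge probed by $P^j$. Since $P^j$ can be continued by probing the other induced edges, Lemma~\ref{lem:chain} gives the first inequality. The second holds because $P^j$ continues $P^0$.

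Finally, condition on $\Phi$ and $T$. The loop does not look at whether a vertex outside $T$ lies in $S$ or in $R$ until it marks that vertex. So $v_s$ and $x_s$ are determined by the classes of $v_1,\dots,v_{s-1}$. Given these classes, $v_s$ lies in $R$ with probability $\eps$. It follows that $\bE[Y]=\eps\,\bE[X]$. Lemma~\ref{lem:chain} gives $a=\bE[X-Y]$, and both identities follow.
\end{proof}

We say that a partition \emph{covers} the edge $(u,v)$ if $u\in T$ and $v\in R$. For $q\ge1$, let $w^q$ denote the weights of the family $P^1,\dots,P^q$ when all its members use the same partition.

\begin{lemma}\label{lem:covered}
For every realization, every partition and every set $F\subseteq E^*$ of covered edges,
\[
w^q(F)\le\frac{|F|\,X}{\ell}+\frac{k\,d\,Y}{q\,t}.
\]
\end{lemma}
\begin{proof}
There are three kinds of edges $e=(u,v)\in F$.

First, suppose $v$ is never marked. Then $e$ stays in $\mathcal E$ throughout, so all $\ell$ iterations choose an edge, and $w^q(e)\le\min_s x_s\le X/\ell$.

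Second, suppose $v$ is marked and $u\in B_j$ for some $j\le q$. Then $P^j$ probes $e$, and $w^q(e)=0$.

Third, suppose $v=v_s$ and $u\notin B_1\cup\dots\cup B_q$. Then $e\in\mathcal E$ in iteration $s$, so $w^q(e)\le x_s$. The edges of this kind with tail $u$ thus have total weight at most $c(u)$. Since each $v_s$ has at most $d$ in-neighbors, $\sum_{u'\in T}c(u')\le dY$. At least $qt$ vertices precede $u$ in the ranking, so $c(u)\le dY/(qt)$. The edges of $E^*$ have at most $k$ distinct tails, and the lemma follows.
\end{proof}

The first term in Lemma~\ref{lem:covered} is a product of two random variables that may be correlated. To separate them, we will only charge edges to partitions that cover at most
\[
N=k\Big(\frac{\eps\kappa}{2}+\sqrt\kappa+2\Big)
\]
edges of $E^*$. The next lemma shows that this restriction costs little.

\begin{lemma}\label{lem:prob}
Fix a feasible sequence $\sigma'$ and an edge $e\in E(\sigma')$ that is not a self-loop. With probability at least $\eta$, a random partition covers $e$ and covers at most $N$ edges of $E(\sigma')$.
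\end{lemma}
\begin{proof}
An edge that is not a self-loop is covered with probability $p=\eps/2$, and a self-loop is never covered. Condition on the event that $e=(u,v)$ is covered. A covered edge that meets $\{u,v\}$ must then have tail $u$ or head $v$. There are at most $2k$ such edges in $E(\sigma')$.

Let $Z$ count the covered edges of $E(\sigma')$ that avoid $u$ and $v$. It is independent of the conditioning, and $\bE[Z]\le p\kappa k$. The covering events of two edges are independent if the edges are vertex-disjoint. They are mutually exclusive if the head of one edge is the tail of the other. So the covariance can be positive only if the edges share their tail or share their head. Each edge has at most $2k$ such partners, itself included, and each covariance is at most $p$. Hence
\[
\operatorname{Var}(Z)\le\kappa k\cdot2k\cdot p=\eps\kappa k^2.
\]
By Chebyshev's inequality, $Z\le p\kappa k+k\sqrt\kappa=N-2k$ with probability at least $1-\eps$. The event in the lemma thus has probability at least $p(1-\eps)=\eta$.
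\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D=(2\kappa+23\sqrt d/\eps)/(1-5\eps)$. Since $D\ge\gamma$ and $h_0\ge0$, it suffices to prove $\gamma\,g(\pi^*)\le D\,g(\pi_\eps)$. If $k<2/\eps$, this follows from Corollary~\ref{cor:greedy}, because $2k+\gamma\le5/\eps\le D$. From now on let $k\ge2/\eps$.

\medskip\noindent\emph{The family.}
Draw $m$ independent partitions, indexed by $i=0,\dots,m-1$. Our family consists of $P_{\Gr}$ and, for each $(i,j)\in J$, the procedure $P^j$ run with partition $i$. Let $w$ denote its weights. Lemmas~\ref{lem:cert} and~\ref{lem:scout}, together with \eqref{eq:greedygain} and $\gamma\le1$, give
\begin{equation}\label{eq:start}
\gamma\,g(\pi^*)\le g(\pi_{\Gr})+|J|\,g(\pi_{\SR})+\bE[w(E^*)].
\end{equation}
Let $w_i$ denote the weights $w^{q_i}$ for partition $i$. Then $w\le w_{\Gr}$, and $w\le w_i$ for every $i$.

\medskip\noindent\emph{Charging the optimal edges.}
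Let $F_i$ be the set of edges of $E^*$ covered by partition $i$ if there are at most $N$ of them, and let $F_i=\varnothing$ otherwise. For $e\in E^*$, we bound $w(e)$ by $w_i(e)$, where $i$ is the first index with $e\in F_i$. If there is no such index, we bound it by $w_{\Gr}(e)$.

Condition on $\Phi$. This fixes $E^*$ and $w_{\Gr}$, and it makes the pairs $(F_i,w_i)$ independent across $i$. By Lemma~\ref{lem:prob}, an edge of $E^*$ that is not a self-loop lies outside $F_0\cup\dots\cup F_{i-1}$ with probability at most $\beta^i$. This event is independent of $(F_i,w_i)$. Writing $E^\circ$ for the set of self-loops in $E^*$, we obtain
\[
\bE[w(E^*)\mid\Phi]\le\sum_{i=0}^{m-1}\beta^i\,\bE[w_i(F_i)\mid\Phi]+w_{\Gr}(E^\circ)+\beta^m\,w_{\Gr}(E^*\setminus E^\circ).
\]
We have $\beta^m\le e^{-\sqrt d}\le1/d$. Each vertex is the head of at most one self-loop and at most $d$ other edges. So, by Lemma~\ref{lem:greedy}, each of the last two terms is at most $2X_{\Gr}$. Apply Lemma~\ref{lem:covered} with $|F_i|\le N$, take expectations, and use \eqref{eq:greedygain} and Lemma~\ref{lem:scout}. This yields
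\begin{equation}\label{eq:charge}
\bE[w(E^*)]\le4\,g(\pi_{\Gr})+\frac{a}{1-\eps}\sum_{i=0}^{m-1}\beta^i\Big(\frac N\ell+\frac{\eps k\,d}{q_i\,t}\Big).
\end{equation}

\medskip\noindent\emph{Summing the costs.}
Note that $\sum_i\beta^i\le1/\eta$ and $\sum_i\beta^{i/2}\le(1+\sqrt\beta)/(1-\beta)\le2/\eta$. Also $\sqrt\kappa+2\le3\sqrt d$, since $\kappa\le d$ and $d\ge1$. With \eqref{eq:params} we get
\begin{align*}
\sum_i\beta^i\,\frac N\ell&\le\frac{2}{\eps(1-\eps)}\cdot\frac{\eps\kappa+6\sqrt d}{1-2\eps}=\frac{2\kappa+12\sqrt d/\eps}{(1-\eps)(1-2\eps)},\\
\sum_i\beta^i\,\frac{\eps k\,d}{q_i\,t}&\le\sqrt d\sum_i\beta^{i/2}\le\frac{4\sqrt d/\eps}{1-\eps},\\
|J|=\sum_i q_i&\le m+\frac{2\sqrt d}{\eta}\le1+\frac{3\sqrt d}{\eta}\le\frac{7\sqrt d/\eps}{1-\eps}.
\end{align*}
Substitute these bounds and $a\le g(\pi_{\SR})$ into \eqref{eq:start} and \eqref{eq:charge}:
\[
\gamma\,g(\pi^*)\le5\,g(\pi_{\Gr})+\frac{2\kappa+23\sqrt d/\eps}{(1-\eps)^2(1-2\eps)}\,g(\pi_{\SR}).
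\]
Finally, $5\le\eps D$ and $(1-\eps)^3(1-2\eps)\ge1-5\eps$. The right-hand side is therefore at most
\[
D\big(\eps\,g(\pi_{\Gr})+(1-\eps)\,g(\pi_{\SR})\big)=D\,g(\pi_\eps).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We reduce from Set Cover. We only need its hardness for constant gaps, which is a weak form of the logarithmic hardness in \citet[Corollary~1.5]{DS14}.

\begin{theorem}[see \citealp{DS14}]\label{thm:sc}
For every fixed integer $L\ge2$, the following problem is NP-hard. Given a family $\mathcal C$ of subsets of a universe $U$ and an integer $1\le r\le|\mathcal C|$, distinguish between these cases:
\begin{itemize}
\item \textsc{Yes}: at most $r$ sets of $\mathcal C$ suffice to cover $U$.
\item \textsc{No}: no collection of at most $Lr$ sets of $\mathcal C$ covers $U$.
\end{itemize}
\end{theorem}

\paragraph{The Construction}
Both parts of the theorem use the budget $k=Lr$ and the same template. Its parameters are positive integers $n$ and $q$, a threshold $\tau\ge0$, and a directed graph $H$ without self-loops whose edges carry labels in $\bZ_q$.

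The graph $G$ consists of $n$ disjoint copies of $H$ and one \emph{key vertex} for each $C\in\mathcal C$. A key vertex has a self-loop and no other edges. For each $x\in U$, draw an independent uniform vector $y_x\in\bZ_q^n$, and let $z=\sum_{x\in U}y_x$. The states are as follows.
\begin{itemize}
\item The key vertex of $C$ has state $(y_x)_{x\in C}$.
\item A vertex of copy $i$ has state $z_i$ if it has an incoming edge. Otherwise it has a constant state.
\item Every edge has the state of its head.
\end{itemize}
An edge of a copy is \emph{good} if its label equals its state, and \emph{bad} otherwise. For $A\subseteq E$, let $\rho(A)$ be the number of good edges in $A$ plus the number of copies in which $A$ contains a bad edge. Self-loops do not count. The objective is
\[
h(A,\Phi^E)=\theta(\rho(A)),\qquad\text{where}\quad\theta(\xi)=\max\Big\{\xi,\ \tau+\frac{\xi-\tau}{\gamma}\Big\}.
\]
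The function $\theta$ has slope $1$ below $\tau$ and slope $1/\gamma$ above it.

\begin{lemma}\label{lem:valid}
This objective satisfies both conditions of Definition~\ref{def:weak} with parameter $\gamma$. Its marginals $\Delta(e\mid\psi)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Call $e$ \emph{spent} under $\psi$ if it is a self-loop, or it belongs to $\dom(\psi)$, or it is bad and $\dom(\psi)$ contains a bad edge of the same copy. Any observed edge of copy $i$ reveals $z_i$. Hence $\psi$ determines both $\rho(\dom(\psi))$ and whether $e$ is spent, and both are easy to compute.

A spent edge has marginal $0$, and it stays spent under every extension of $\psi$. Any other edge increases $\rho$ by exactly one, whatever its state is. Its marginal is $\theta(\rho(\dom(\psi))+1)-\theta(\rho(\dom(\psi)))$, which lies in $[1,1/\gamma]$. This proves adaptive monotonicity and \eqref{eq:dr}.
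\end{proof}

In the \textsc{Yes} case, a policy can select the key vertices of a cover and compute $z$ from the states of their self-loops. It then has at least $k-r$ selections left. In the \textsc{No} case the key vertices are of no use.

\begin{lemma}\label{lem:hide}
In the \textsc{No} case, the expected value of any policy is unchanged if $z$ is replaced by a uniform vector that is independent of $(y_x)_{x\in U}$. This holds even if the policy sees the state of every vertex it selects.
\end{lemma}
\begin{proof}
Fix the coins of the policy and consider a complete transcript. It contains at most $k=Lr$ key vertices. It therefore specifies $y_x$ for all $x$ in some proper subset $U'$ of $U$, together with some coordinates of $z$. The transcript occurs exactly when these variables take the specified values. Since $U'\ne U$, the vectors $(y_x)_{x\in U'}$ and $z$ are jointly uniform, both before and after the replacement. So the transcript has the same probability in both experiments. The transcript also determines the value obtained.
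\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In the \textsc{No} case we always make the replacement of Lemma~\ref{lem:hide}. Each coordinate of $z$ is then uniform, given the past, at the moment it is first observed. Below, $o(1)$ refers to $L\to\infty$ with $b$, $d$ and $\gamma$ fixed. It is uniform over Set Cover instances, because $r/k=1/L$ and $k\ge L$.

\medskip\noindent\emph{The gap for part (i).}
Take $q=k^2$, $n=Lq$ and $\tau=k/2$. Let $H$ have the vertices $1,\dots,k-r$ and all edges $(u,v)$ with $0<v-u\le b$. Give every edge the label $0$. All in-degrees and out-degrees of $G$ are at most $b$, and $H$ has at least $b(k-r-b)=(1-o(1))bk$ edges.

In the \textsc{Yes} case, some $z_i$ equals $0$ with probability at least $1-e^{-L}$. After learning $z$, a policy can select such a copy in increasing order. Hence
\[
\fa(\pi^*)\ge(1-o(1))\Big(\frac k2+\frac{bk-k/2}{\gamma}\Big)=(1-o(1))\,\frac k2\cdot\frac{2b-1+\gamma}{\gamma}.
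\]

In the \textsc{No} case, a policy observes at most $k$ coordinates of $z$, so it sees a zero with probability at most $k/q=1/k$. If it sees none, all the edges it induces in the copies are bad. Each copy that contributes to $\rho$ uses at least two vertices, so the value is then at most $k/2$. The value never exceeds $bk/\gamma$. The expected value is thus at most $k/2+b/\gamma=(1+o(1))k/2$.

The ratio of the \textsc{No} bound to the \textsc{Yes} bound tends to $\gamma/(2b-1+\gamma)$.

\medskip\noindent\emph{The gap for part (ii).}
If $d<36$, we use the instances of part (i) with $b=1$. They are planar, and $\gamma/(1+\gamma)<6\gamma/\sqrt d$. So assume $d\ge36$, and take
\[
q=\lfloor\sqrt d\rfloor\ge6,\qquad n=\Big\lfloor\frac{k-r}{q+1}\Big\rfloor,\qquad\tau=n+\frac kq.
\]
Let $H$ be a star with $q^2$ leaves and all edges directed towards the center. Put each label of $\bZ_q$ on exactly $q$ edges. Then $G$ is planar, $\din\le d$ and $\dout\le1$. As $L\to\infty$, we have $n\to\infty$ and $\tau/n\to2+1/q$.

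In the \textsc{Yes} case, a policy learns $z$ and then selects, in every copy, the tails of the $q$ good edges followed by the center. Hence
\[
\fa(\pi^*)\ge\theta(nq)\ge\frac{nq-\tau}{\gamma}=(1-o(1))\,\frac n\gamma\Big(q-2-\frac1q\Big).
\]

In the \textsc{No} case, the leaves reveal nothing. Suppose that a policy selects the center of copy $i$ after $n_i$ of its leaves. The number of good edges that this induces lies in $[0,q]$, and its conditional mean is $n_i/q$. No further edge of that copy can be induced later. Let $M$ be the sum of the deviations from these conditional means over the selected centers. It is a sum of at most $n$ martingale differences, each at most $q$ in absolute value, so $\bE|M|\le(\bE M^2)^{1/2}\le q\sqrt n$. Since $\sum_i n_i\le k$, the output $\sigma$ satisfies $\rho(E(\sigma))\le n+k/q+M\le\tau+|M|$. The expected value is therefore at most
\[
\tau+\frac{q\sqrt n}{\gamma}=(1+o(1))\,n\Big(2+\frac1q\Big).
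\]

The ratio of the \textsc{No} bound to the \textsc{Yes} bound tends to
\[
\gamma\cdot\frac{2q+1}{q^2-2q-1}<\frac{4\gamma}{q+1}<\frac{6\gamma}{\sqrt d}.
\]
The first inequality is equivalent to $2q^2-11q-5>0$, which holds for $q\ge6$.

\medskip\noindent\emph{The reduction.}
Suppose that a polynomial-time policy achieves a ratio as in (i) or (ii). Fix a sufficiently large constant $L$. The expected value of the policy in the \textsc{Yes} case then exceeds the explicit \textsc{No} bound by $\Omega(k)$, while every value lies between $0$ and $O(k)$. The graph and the states have polynomial size. We can sample $\Phi$ efficiently, and we can answer the oracle queries by Lemma~\ref{lem:valid}. Averaging the values of independent simulations thus distinguishes the two cases of Theorem~\ref{thm:sc} with probability at least $2/3$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
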